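# Identification of General Spatio-Temporal Sources in Nonlinear Parabolic Systems with One Sensor and a Dithered Distributed Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear parabolic distributed parameter system (DPS), finitely many sensors cannot identify a general spatio-temporal (S-T) source. We show that a known analytic reaction term removes this obstruction when a distributed actuator carries a dither, that is, an arbitrarily small bounded signal with a dense set of jumps. Consider a rod with Robin ends, a reaction term analytic on $\mathbb R$, one actuator with a positive, strictly monotone profile, and one sensor with a nonnegative weight. One record of any length determines the state and every source that is $L^2$ in space and piecewise $C^1$ in time if and only if the reaction is not affine, the sensor has full support, and the input is dithered. For a class of reactions that includes the Arrhenius law, and sources piecewise smooth in time, one suitable actuator and one suitable sensor suffice in any dimension. On a rod, one suitably placed thermocouple identifies piecewise analytic sources. On compact source classes, finitely many square waves give any prescribed accuracy from a distributed sensor if the noise is small enough.

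## I. Introduction

Faults in thermal and transport-reaction processes can be modeled by an unknown source $f(z,t)$ in a parabolic equation. Locating a fault and following its growth requires this whole function of space and time. A plant, however, supplies only a few sensor signals from a single run.

Feng and Li [1] studied this problem for linear DPSs. Their adaptive observer estimates $m$ modal coefficients of $f$ and needs at least $m$ sensors. The remaining modes leave an error floor, which they call the ideal RMSE. They proposed nonlinear DPSs as the next case to study. In the linear case no method can remove the floor, because some nonzero sources produce no output.

Earlier uniqueness results avoid this obstruction in two ways.

- **The source is restricted.** Rundell and Zhang [2] recover $p(z)q(t)$, with $q$ a step function, from two flux sensors on a disc. Sparse measurements also determine measure-valued profiles [3]. For a related coefficient problem, Roques and Cristofol [4] recover a time-independent function from data at one point.
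- **The data are enlarged.** Liimatainen and Lin [5] found that nonlinearity can restore uniqueness in elliptic source problems. Kian, Liimatainen and Lin [6] recover general S-T sources in several classes of semilinear parabolic equations. They also treat unknown reactions, but their data are a Dirichlet-to-Neumann map. This means a continuum of sensors and infinitely many experiments, with the same source repeated in each.

This paper identifies a general S-T source from **one scalar output of one experiment**. The reaction term is known and analytic, and the actuator acts throughout the domain. The initial state is unknown. The results are as follows.

- On a rod with Robin ends and a positive, strictly monotone actuator profile, we give a necessary and sufficient condition for identifying sources that are piecewise $C^1$ in time (Theorems 1 and 2, Corollary 1). Lipschitz regularity in time is never enough.
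- For nondegenerate reactions, Robin conditions and sources piecewise smooth in time, one actuator and one sensor suffice in every dimension (Theorem 3).
- On a rod, one suitably placed point sensor identifies sources that are piecewise analytic in space and piecewise $C^2$ in time (Theorem 4). This covers modal expansions of unknown length, the source class adopted in [1].
- On compact source classes, and for small enough noise, the estimation error can be made arbitrarily small without adding distributed sensors (Corollary 2).

Several ideas come from earlier work. Generating observations by Lie derivatives is classical [7] and has been extended to unknown inputs in finite dimensions [8]. Signal injection is used to create virtual outputs in [9]. Separating a drift from the coefficient of a rough input is the principle of Norris-type lemmas [10], and rough inputs serve for parameter identification in [11]. Lie brackets are combined with the Stone–Weierstrass theorem in ensemble observability [12]. The Wronskian identity (9) below comes from the theory of identities of vector fields on the line [13], [14]. The new step is a pair of operations on the output that eliminate both the diffusion and the source. The Wronskian identity then shows that they generate enough virtual outputs to recover the state.

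Section II states the problem and Section III constructs the inverse model. Section IV contains the theorems and proofs. Section V applies them to a catalytic rod, and Section VI concludes.

## II. Preliminaries and problem statement

### A. System description

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, smooth domain. Consider

$$
\begin{aligned}
x_t&=\mathcal Ax+N(x)+\mathbf b^T(z)\mathbf u(t)+f(z,t),\\
\mathbf y(t)&=\int_\Omega \mathbf c(z)x(z,t)\,dz,\qquad 0\le t\le T.
\end{aligned}\tag{1}
$$

Here $\mathcal A=a_2\Delta+\mathbf a_1\cdot\nabla+a_3$ has constant coefficients, with $a_2>0$. Each component of $\partial\Omega$ carries either the Dirichlet condition $x=0$ or a Robin condition $\partial_nx+\kappa x=0$ with constant $\kappa$, possibly zero. The reaction $N$ is real analytic on an open interval $I$. The input $\mathbf u$ is bounded and measurable.

Write $\langle h,\psi\rangle=\int_\Omega h\psi\,dz$. Fix $2\le p<\infty$ with $p>d$; for a rod, take $p=2$. Put

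$$X=\{h\in W^{1,p}(\Omega):h=0\text{ on the Dirichlet components}\}.$$

This space consists of continuous functions and is an ideal of the Banach algebra $W^{1,p}$. The actuator profiles satisfy $b_i\in X\cap C^\infty(\bar\Omega)$, and the sensor weights satisfy $c_j\in X$. Green's formula gives a bounded bilinear form $\mathfrak a$ on $X$ with $\langle\mathcal Ah,\psi\rangle=\mathfrak a(h,\psi)$ for $h\in D(\mathcal A)$ and $\psi\in X$.

A **trajectory** is a pair $(x,f)$ in which $f:[0,T]\to L^p$ is piecewise $C^1$ and $x\in C([0,T];X)$ is a mild solution of (1) with values in $I$. Thus $f$ and $f_t$ may jump at finitely many unknown times. Throughout, $J\subset(0,T)$ is an open interval containing no such time for the trajectories under discussion.

### B. Problem statement

> Given $\mathcal A,N,\mathbf b,\mathbf c$ and one record $(\mathbf u,\mathbf y)$ on $[0,T]$, determine $x$ and $f$.

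The system is **identifiable** for an input $\mathbf u$ if any two trajectories with this input and the same output coincide. Sources that agree almost everywhere are identified. For two trajectories we write

$$w=\tilde x-x,\qquad g=\tilde f-f.$$

It suffices to prove $w=0$ on each $J$, since (1) then gives $g=0$.

## III. Inverse S-T model design for source identification

The inverse model consists of a dither, a demodulator and a family of virtual outputs.

Call $\mathbf u$ **dithered** if, for each $i$, there is a dense set of times at which $\mathbf u$ has one-sided limits and jumps in its $i$th component only. For example, the function

$$\chi(t)=\sum_{n\ge1}3^{-n}(-1)^{\lfloor2^nt\rfloor}\tag{2}$$

jumps by $-3^{-n}$ at odd multiples of $2^{-n}$ and is continuous off the dyadic rationals. Hence

$$u_i(t)=u_i^0(t)+\varepsilon_0\chi(t-i\sqrt2)\tag{3}$$

is dithered for every continuous nominal input $\mathbf u^0$ and every $\varepsilon_0>0$.

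Fix a dithered input. A **signal** is a locally Lipschitz function $\sigma$ on $J$ such that

$$\dot\sigma=\alpha+\boldsymbol\gamma^T\mathbf u\quad\text{a.e., with }\alpha,\boldsymbol\gamma\text{ continuous}.$$

When only $u_i$ jumps, the slope of $\sigma$ jumps by $\gamma_i$ times that amount. So $\sigma$ determines each $\gamma_i$ on a dense set, and therefore determines $\boldsymbol\gamma$ and $\alpha$ everywhere. For a vector $\boldsymbol\theta$ with positive entries, define the linear **demodulation operators**

$$
\begin{gathered}
D_0\sigma=\alpha,\qquad D_1\sigma=\boldsymbol\theta^T\boldsymbol\gamma,\\
D_2=D_1^2D_0-2D_1D_0D_1+D_0D_1^2 .
\end{gathered}\tag{4}
$$

They depend only on $\mathbf u$ and $\boldsymbol\theta$. With one actuator we take $\theta=1$.

Put $b=\boldsymbol\theta^T\mathbf b$. For a weight $c\in X$ and a function $\phi(\beta,s)$ on $\mathbb R\times I$, define the **virtual output**

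$$y_\phi(t)=\int_\Omega c(z)\,\phi\big(b(z),x(z,t)\big)\,dz .$$

The measured output corresponds to $\phi=s$. Introduce the operators

$$B=\beta\,\partial_s,\qquad V=\beta^2N''(s)\,\partial_s .$$

Lemma 2 will show that, for smooth $\phi$ and $k\ge0$,

$$D_1y_\phi=y_{B\phi},\qquad D_2y_\phi=y_{V\phi},\tag{5}$$

$$(D_1D_0-D_0D_1)\,y_{\beta^ks}=\mathfrak a(b,cb^k)+y_{\beta^{k+1}N'}.\tag{6}$$

The source appears in neither identity. They can therefore be iterated, starting from the measurement.

**Remark 1 (An explicit inverse).** Take a rod with Robin ends, $N(x)=e^x$, $c=1$, and $b$ positive and strictly monotone. Then (5) gives $D_1^kD_2y=\int b^{k+2}e^x\,dz$. Choose polynomials $\Pi_k$ of degree $k$ so that the functions $\Pi_k(b)$ are orthonormal in $L^2(b^2dz)$. They form a basis, and in that space

$$e^{x(z,t)}=\sum_{k\ge0}\Pi_k(b(z))\,\big[\Pi_k(D_1)D_2y\big](t).\tag{7}$$

The source is then read off from (1).

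## IV. Theoretical analysis

### A. Assumptions and lemmas

**Assumption 1.** There are no $\lambda\in(0,1)$ and $\mu\in\mathbb R$ such that

$$\lambda N''(\lambda s+\mu)=N''(s)\tag{8}$$

on a nonempty open interval.

**Assumption 2.** Each $b_i\ge0$, and $\sum_ib_i>0$ in $\Omega$.

**Assumption 3.** We have $\int_\Omega\mathbf c\,dz\ne0$. Moreover, $h=0$ is the only $h\in C(\bar\Omega)$ with $\langle c_j\mathbf b^\alpha,h\rangle=0$ for all $j$ and all multi-indices $\alpha$.

**Remark 2.** For $I=\mathbb R$, Assumption 1 says exactly that $N$ is not affine. Indeed, (8) extends to $\mathbb R$ by analyticity, and iterating the contraction $s\mapsto\lambda s+\mu$ gives $N''=0$.

By the Stone–Weierstrass theorem, Assumption 3 holds for one sensor $c\ge0$ of full support whenever $\mathbf b$ is injective on $\bar\Omega$. Under Robin conditions, the mean temperature and $d$ suitable affine actuator profiles meet Assumptions 2 and 3.

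**Lemma 1.** For every trajectory, $x\in C(J;W^{2,p})$ and

$$r:=\mathcal Ax+N(x)+f\in C(J;X).$$

Moreover, $x$ is locally Lipschitz from $J$ into $X$, and $x_t=r+\mathbf b^T\mathbf u$.

The proof is in the Appendix.

**Lemma 2.** For a dithered input and every trajectory, the expressions in (5) and (6) are defined, and these identities hold on $J$.

**Proof.** Let $\mathcal U\subset X$ be the open set of functions with values in $I$. If $G\in C^1(J\times\mathcal U)$, Lemma 1 and the chain rule show that $G(t,x(t))$ is a signal. The operator $D_1$ acts on it as the directional derivative $\partial_b$ in $X$.

For $h\in\mathcal U$ define

$$
\begin{aligned}
G_\phi(t,h)&=\mathfrak a\big(h,c\,\phi_s(b,h)\big)+\big\langle N(h)+f(t),\,c\,\phi_s(b,h)\big\rangle,\\
H_\phi(h)&=\mathfrak a\big(b,c\,\phi_s(b,h)\big)+\big\langle bN'(h),\,c\,\phi_s(b,h)\big\rangle .
\end{aligned}
$$

Composition with a smooth function is a smooth operation on $W^{1,p}$, so these functionals are $C^1$. By Lemma 1,

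$$D_0y_\phi=G_\phi(t,x(t)),\qquad D_1y_\phi=y_{B\phi}.$$

Direct differentiation gives

$$\partial_bG_\phi=G_{B\phi}+H_\phi,\qquad \partial_bH_\phi=H_{B\phi}+\langle c,(V\phi)(b,h)\rangle .$$

The first identity with $\phi=\beta^ks$ is (6). Along the trajectory we also obtain

$$
\begin{aligned}
D_1^2D_0y_\phi&=G_{B^2\phi}+2H_{B\phi}+y_{V\phi},\\
D_1D_0D_1y_\phi&=G_{B^2\phi}+H_{B\phi},\\
D_0D_1^2y_\phi&=G_{B^2\phi}.
\end{aligned}
$$

Substitution in (4) yields $D_2y_\phi=y_{V\phi}$. ∎

Let $\mathcal O$ be the linear span of the polynomials in $\beta$ and of all functions obtained by applying a nonempty word in $B,V$ to the function $s$. Fix $\Sigma=[0,M]\times I_0$, where $I_0\subset I$ is a compact interval. Let $\overline{\mathcal O}$ be the closure of $\mathcal O$ in $C(\Sigma)$, and put

$$W_N=N'''N^{(5)}-\big(N^{(4)}\big)^2.$$

Call $N$ **nondegenerate** if $W_N$ is not constant and (8), with $\lambda>0$, holds on an open interval only for $(\lambda,\mu)=(1,0)$. This implies Assumption 1.

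**Lemma 3.** Let Assumption 1 hold.

(i) If $N$ is not a quadratic polynomial, then $\beta^kN^{(l)}\in\overline{\mathcal O}$ for all $k\ge l\ge2$.

(ii) If $N$ is nondegenerate, then $\beta^2\phi\in\overline{\mathcal O}$ for every $\phi\in C(\Sigma)$.

**Proof.** Let $\mathfrak L$ be the real Lie algebra generated by the functions $\beta$ and $\beta^2N''$ under $[Y,Z]=YZ_s-Y_sZ$. For $Y\in\mathfrak L$, the operator $Y\partial_s$ is a linear combination of nonempty words in $B,V$. Applying it to $s$ shows that $\mathfrak L\subset\mathcal O$. Repeated brackets with $\beta$ give $\beta^lN^{(l)}\in\mathfrak L$ for $l\ge2$.

*Step 1: multipliers.* Let $\mathcal R$ be the unital algebra of analytic functions $\rho$ on $\mathbb R\times I$ with $\rho\mathfrak L\subset\mathfrak L$. It is invariant under $B$ and $V$, because

$$[Y,\rho Z]-\rho[Y,Z]=Y\rho_sZ.$$

With $\operatorname{Wr}$ denoting the Wronskian in $s$, we have

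$$\sum_{\pi\in S_3}\operatorname{sgn}(\pi)\,[Y_{\pi(1)},[Y_{\pi(2)},[Y_{\pi(3)},Z]]]=-2\operatorname{Wr}(Y_1,Y_2,Y_3)\,Z.\tag{9}$$

To see this, note that the left side is alternating in the $Y_i$ and that each term contains three derivatives in total. The $Y_i$ must therefore carry $0$, $1$ and $2$ derivatives, so the left side is a constant multiple of $\operatorname{Wr}\cdot Z$. The choice $(Y_1,Y_2,Y_3,Z)=(1,s,s^2,1)$ gives the constant.

By (9),

$$\rho_0:=\operatorname{Wr}(\beta,\beta^2N'',\beta^3N''')=\beta^6W_N(s)\in\mathcal R .$$

*Step 2: the case $W_N\not\equiv0$.* Suppose that $\mathcal R$ does not separate two points $(\beta_1,s_1),(\beta_2,s_2)\in\Sigma$, where $\beta_1\le\beta_2$ and $\beta_2>0$. Since $B^k\rho\in\mathcal R$ for all $k$, Taylor expansion gives

$$\rho(\beta_1,s_1+\beta_1\xi)=\rho(\beta_2,s_2+\beta_2\xi)\tag{10}$$

for $\rho\in\mathcal R$ and small $\xi$. Taking $\rho=\rho_0$ shows that $\beta_1>0$. If $W_N$ is constant, it also shows that $\beta_1=\beta_2$.

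If $W_N$ is not constant, apply (10) to $V\rho_0$ and $B\rho_0$, and divide away from the isolated zeros of the latter. This gives

$$\beta_1N''(s_1+\beta_1\xi)=\beta_2N''(s_2+\beta_2\xi),$$

which is (8) with $\lambda=\beta_1/\beta_2$. So again $\beta_1=\beta_2$. If $N$ is nondegenerate, then also $s_1=s_2$.

By the Stone–Weierstrass theorem, the closure of $\mathcal R$ in $C(\Sigma)$ contains every continuous function that takes equal values at unseparated points. It therefore contains all powers of $\beta$. For nondegenerate $N$ it contains $\beta\phi$ for every $\phi\in C(\Sigma)$. Multiplying by $\beta^lN^{(l)}\in\mathfrak L$ proves (i), and multiplying by $\beta\in\mathfrak L$ proves (ii).

*Step 3: the case $W_N\equiv0$.* Only (i) remains, so $N'''\not\equiv0$. Then $(N^{(4)}/N''')'=0$, and $N'''=Ce^{\omega s}$ with $C\ne0$.

If $\omega\ne0$, the functions $B^j(\beta^2N'')$ give $\beta^ke^{\omega s}\in\mathcal O$ for all $k\ge3$. Together with $\beta^2N''$ and the polynomials in $\beta$, these prove (i).

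If $\omega=0$, then $V^j(\beta^2N'')=C^j\beta^{2j+2}N''$. Polynomials in $\beta^2$ are dense in $C[0,M]$, which proves (i) for $l=2$. The higher derivatives of $N$ are constant. ∎

### B. Distributed sensors

**Theorem 1.** Under Assumptions 1–3, system (1) is identifiable for every dithered input and every $T>0$.

**Proof.** Take two trajectories with the same input and output. Fix $J$, $\boldsymbol\theta$ and $c=c_j$. Choose $\Sigma$ to contain the values of $(b,x)$ and $(b,\tilde x)$. By (5),

$$y_\phi=\tilde y_\phi\ \text{ on }J\qquad\text{for all }\phi\in\overline{\mathcal O}.\tag{11}$$

Suppose first that $N$ is quadratic. Then $N'$ is affine with nonzero slope, and induction in (6) gives $\langle c_jb^k,w(t)\rangle=0$ for all $k$. This expression is a polynomial in $\boldsymbol\theta$ that vanishes on an open set. Hence $\langle c_j\mathbf b^\alpha,w(t)\rangle=0$ for all $j,\alpha$, and Assumption 3 gives $w=0$.

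Now suppose that $N$ is not quadratic. Fix $l\ge2$ and $t\in J$, and put

$$h=N^{(l)}(\tilde x(t))-N^{(l)}(x(t)).$$

Lemma 3(i) and (11) give $\langle c_jb^k,h\rangle=0$ for $k\ge l$. The polynomials $\beta^k(1-(1-\beta/M)^n)^l$ are divisible by $\beta^l$ and converge boundedly to $\beta^k$ on $(0,M]$. Since $b>0$ in $\Omega$, the equality holds for every $k\ge0$. Expanding in $\boldsymbol\theta$ as before gives $h=0$. Thus

$$N^{(l)}(\tilde x)=N^{(l)}(x)\quad\text{on }\Omega\times J,\qquad l\ge2.\tag{12}$$

Fix a point of $\Omega\times J$, and let $s_0,w_0$ be the values of $x,w$ there. By (12) and analyticity, $N''(s+w_0)=N''(s)$ for $s$ near $s_0$. Since $N''$ is not constant, some $N^{(l)}$ with $l\ge2$ is injective near $s_0$. Near the chosen point,

$$N^{(l)}(\tilde x-w_0)=N^{(l)}(\tilde x)=N^{(l)}(x),$$

so $w=w_0$ there. Hence $w$ is constant on the connected set $\Omega\times J$. Since $\int\mathbf c\,w\,dz=0$ and $\int\mathbf c\,dz\ne0$, the constant is zero. ∎

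**Theorem 2.** Allow any finite numbers of actuators and sensors, and let $(x,f)$ be any trajectory. A different source produces the same output from the same input and initial state in each of the following cases:

(a) $N$ is affine;

(b) $\mathbf u$ is continuous on some open interval;

(c) $\mathbf c$ vanishes on some nonempty open set;

(d) sources that are only piecewise Lipschitz in time are admitted.

**Proof.** For (a), (b) and (d) we use the standard gauge construction [6]. Choose nonzero $h\in C_c^\infty(\Omega)$ with $\int\mathbf c\,h\,dz=0$, and a small nonzero $\eta\in C_c^\infty(J)$. In case (b), take $J$ inside the interval of continuity. Put

$$w=\eta(t)h(z),\qquad g=w_t-\mathcal Aw-N(x+w)+N(x).$$

Then $(x+w,f+g)$ solves (1) with the same output. The function $g$ is smooth in case (a). By Lemma 1, it is $C^1$ in time in case (b), and it is always Lipschitz in time.

For (c), choose a small nonzero $h\in C_c^\infty(\Omega)$ supported where $\mathbf c=0$. Take $t_1\in(0,T)$ after the last break time of $f$. Continuing the trajectory slightly beyond $T$ and applying Lemma 1 gives $x\in C([t_1,T];W^{2,p})$. For small $h$, the ordinary differential equation

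$$w_t=N(x+w)-N(x)+h,\qquad w(t_1)=0,$$

has a solution in $C^1([t_1,T];W^{2,p})$. By pointwise uniqueness, $w$ vanishes outside the support of $h$. Put $g=h-\mathcal Aw\in C^1([t_1,T];L^p)$, and extend $w$ and $g$ by zero to earlier times. Again $(x+w,f+g)$ has the same output.

In all cases $w\ne0$ and $w(0)=0$. Forward uniqueness therefore gives $g\ne0$. ∎

**Corollary 1.** Consider a rod with Robin ends and $N$ analytic on $\mathbb R$. Let there be one actuator with a positive, strictly monotone profile and one sensor with weight $c\ge0$. Let $u$ be right-continuous with left limits. The system is identifiable if and only if

1. $N$ is not affine,
2. $\operatorname{supp}c=\bar\Omega$, and
3. the jumps of $u$ are dense in $[0,T]$.

**Proof.** Sufficiency follows from Theorem 1 and Remark 2. Necessity follows from Theorem 2. (Trajectories exist: take the solution $\zeta$ of the linear equation defined in the Appendix, with $f=-N(\zeta)$ replaced by a sufficiently close $C^1$ approximation, and use continuous dependence.) ∎

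When $d\ge2$, one continuous profile cannot be injective. For sources that are smooth in time, diffusion compensates for this. Let $\mathcal A^*$ be the formal adjoint of $\mathcal A$. Call a function in $C^\infty(\bar\Omega)$ **flat** if it vanishes to infinite order on $\partial\Omega$.

**Theorem 3.** Let $N$ be nondegenerate. Let there be one actuator with $b>0$ in $\Omega$ and a dithered input, and one sensor with a flat weight $c$. Let $\mathcal W$ be the smallest linear space that contains $c$ and is invariant under $\mathcal A^*$ and multiplication by $b$. If $\mathcal W$ is dense in $L^2(\Omega)$, the system is identifiable among sources that are piecewise $C^\infty$ in time.

In particular, under Robin conditions in any dimension, translate $\bar\Omega$ into $(0,\infty)^d$. Then the conclusion holds for $b=\sum_{i=1}^d i\,z_i^2$ and every flat $c$ that is positive in $\Omega$.

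**Proof.** Take two trajectories with the same input and output, and an interval $J$ on which both sources are smooth. Let $\mathcal V$ be the space of flat $\psi$ for which $\langle\psi,w\rangle\in C^\infty(J)$. It contains $c$.

Fix $\psi\in\mathcal V$ and form the virtual outputs with weight $\psi$. The operators $D_1$ and $D_2$ annihilate smooth signals. Hence (5) still gives (11). By Lemma 3(ii) and dominated convergence, using $b>0$, we get $y_\phi=\tilde y_\phi$ for every $\phi\in C(\Sigma)$. The choices $\phi=s$, $\beta s$ and $N(s)$ give

$$\langle\psi,w\rangle=\langle b\psi,w\rangle=\langle\psi,N(\tilde x)-N(x)\rangle=0.$$

Testing the equation for $w$ against $\psi$ now yields

$$\langle\mathcal A^*\psi,w\rangle=-\langle\psi,g\rangle\in C^\infty(J).$$

Thus $b\psi$ and $\mathcal A^*\psi$ belong to $\mathcal V$. It follows that $\mathcal W\subset\mathcal V$ and that $w(t)$ is orthogonal to $\mathcal W$. So $w=0$.

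For the last assertion, suppose that $\mathcal W$ is invariant under multiplication by a smooth function $\rho$. The commutator identity

$$[[\mathcal A^*,\rho],b]=2a_2\nabla\rho\cdot\nabla b$$

shows that it is also invariant under multiplication by $\nabla\rho\cdot\nabla b$. Starting from $\rho=b$, we obtain the multipliers $\sum_ii^kz_i^2$ for all $k\ge1$. Inverting a Vandermonde matrix gives each $z_i^2$. Thus $\mathcal W$ contains $c$ times every polynomial in $z_1^2,\dots,z_d^2$, and these functions are dense. ∎

Exact identification needs infinitely many jumps, by Theorem 2(b). A prescribed accuracy does not. Fix a compact interval $I_0\subset I$, a compact set $\mathcal K\subset L^p$, and constants $L,T_0,\varepsilon_0>0$. Call a trajectory on a time window **admissible** if $x$ has values in $I_0$, $f$ has values in $\mathcal K$, and both $f$ and $f_t$ are $L$-Lipschitz into $L^p$. Let $\mathbf u^{(n)}$ be the input (3) with (2) truncated after $n$ terms, where $\mathbf u^0$ is $L$-Lipschitz and bounded by $L$.

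**Corollary 2.** Under Assumptions 1–3, for every $\epsilon>0$ there are $n$ and $\delta>0$ with the following property. If two admissible trajectories on any window $[t-T_0,t]$ have the same input $\mathbf u^{(n)}$ and satisfy $\sup|\tilde{\mathbf y}-\mathbf y|\le2\delta$, then

$$\|\tilde f(t)-f(t)\|_{L^p}+\|\tilde x(t)-x(t)\|_X\le\epsilon.$$

**Proof.** Otherwise there is a counterexample for each $n$, with $\delta=1/n$. Shift the windows to $[0,T_0]$ and pass to a subsequence on which the shifts converge modulo $1$ and the nominal inputs converge uniformly. The inputs then converge boundedly almost everywhere to a dithered input.

By the Arzelà–Ascoli theorem, a further subsequence of the sources converges uniformly in $L^p$. The Lipschitz bound on their derivatives improves this to convergence in $C^1([0,T_0];L^p)$. The states and the forcing terms are bounded in $L^p$. Parabolic smoothing therefore makes the states precompact in $C([T_0/2,T_0];X)$.

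Passing to the limit in the mild equation gives two trajectories on $[T_0/2,T_0]$. They have the same dithered input and the same output, but differ at $T_0$. This contradicts Theorem 1. ∎

**Remark 3.** Suppose that the measurement error is at most $\delta$. At each time, select any admissible trajectory that fits the last $T_0$ units of data within $\delta$. Its error is at most $\epsilon$ whenever the true trajectory is admissible on that window. The bound is uniform in time, and the number of sensors does not depend on $\epsilon$. The proof gives no rates for $n$ or $\delta$, and we expect the inversion to be severely ill-conditioned.

### C. One point sensor

Let $d=1$. Call $f$ **piecewise analytic** if $\bar\Omega\times[0,T]$ has a finite rectangular grid with the following property. On each cell, $f$ extends to a $C^2$ function of $t$ with values in the bounded holomorphic functions on a complex neighborhood of the closed spatial interval. The grid is unknown, and $f$ may jump across it.

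We need one local estimate. Put $P=\partial_t-a_2\partial_z^2$ and $Q_\varrho=(-\varrho,\varrho)\times(-\varrho^2,\varrho^2)$. Let $|v|_\varrho$ be the root mean square of $v$ over $Q_\varrho$. Solutions of $Pv=0$ are analytic in $z$. Hence:

$$\text{a solution of }Pv=0\text{ in a rectangle that vanishes on its part }z<0\text{ is zero.}\tag{13}$$

**Lemma 4.** Let $v$ be square integrable near the origin, vanish for $z<0$, and solve $Pv=qv+h+\partial_tk$ with $q$ bounded. If $|h|_\varrho=O(\varrho^m)$ and $|k|_\varrho=O(\varrho^{m+2})$ as $\varrho\to0$, then $|v|_\varrho=O(\varrho^{m+2})$.

**Proof.** For each $\epsilon>0$, solutions of $Pv_0=0$ in $Q_1$ satisfy

$$|v_0|_{1/2}\le\epsilon|v_0|_1+C_\epsilon\|v_0\|_{L^2(Q_1\cap\{z<0\})}.$$

Otherwise, interior estimates and compactness would produce a counterexample to (13).

Suppose that $Pv=h+\partial_tk$ in $Q_1$. Extending $h,k$ by zero and convolving with the heat kernel gives a particular solution $v_1$ with $|v_1|_1\le C(|h|_1+|k|_1)$. Apply the preceding inequality to $v-v_1$, which equals $-v_1$ for $z<0$. This gives

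$$|v|_{1/2}\le\epsilon|v|_1+C'_\epsilon(|h|_1+|k|_1).$$

Now rescale, including $qv$ in $h$:

$$|v|_{\varrho/2}\le\big(\epsilon+C'_\epsilon\varrho^2\|q\|_\infty\big)|v|_\varrho+O(\varrho^{m+2}).$$

For $\epsilon=2^{-m-4}$ and small $\varrho$, the factor in parentheses is at most $2^{-m-3}$. Iteration over dyadic scales proves the claim. ∎

**Theorem 4.** Let $d=1$, and let Assumptions 1 and 2 hold with one actuator and a dithered input. Replace the output by $y(t)=x(z_0,t)$.

(a) If $z_0$ is a Robin end and $b(z_0)>0$, the system is identifiable among all piecewise analytic sources.

(b) If $z_0$ is interior and $b'(z_0)\ne0$, the system is identifiable among piecewise analytic sources with no spatial break point at $z_0$.

**Proof.** Take two trajectories with the same input and output. Use a common grid for their sources, and let $J$ be one of its open time intervals. We first note that

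$$b(z_1)>0\ \Longrightarrow\ N''(x(z_1,\cdot))\text{ vanishes identically on no interval.}\tag{14}$$

Otherwise $x(z_1,\cdot)$ would be constant on that interval, since the zeros of $N''$ are isolated. This contradicts $D_1x(z_1,\cdot)=b(z_1)$.

*Step 1: $w=w_z=0$ at $z_0$.* In case (a), this follows from the boundary condition. In case (b), $w(z_0,\cdot)=0$, and we must determine $w_z$.

All spatial derivatives of $x$ and $r$ are continuous near $\{z_0\}\times J$. Indeed, suppose that those of $r$ are continuous up to order $k$. The definition of $r$ then gives continuity of those of $x$ up to order $k+2$. Interior parabolic estimates, applied to the $k$th spatial derivative of

$$r_t-\mathcal Ar=u\mathcal Ab+N'(x)(r+bu)+f_t,$$

give continuity of $\partial_z^{k+1}r$. The same holds for the second trajectory.

Put $E_k=b^k\big(N^{(k)}(\tilde x)-N^{(k)}(x)\big)$. At $z_0$, the equation for $w$ and the chain rule give

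$$D_1\partial_t\partial_z^jw=\partial_z^jE_1,\qquad D_1\partial_z^jE_k=\partial_z^jE_{k+1}.\tag{15}$$

The function $\eta=\mathcal Aw(z_0,\cdot)$ equals $-g(z_0,\cdot)$, so it is $C^2$ and $D_1\dot\eta=0$. By (15), $\mathcal AE_k(z_0,\cdot)=0$ for all $k\ge1$. Explicitly, at $z_0$,

$$b^k\big[N^{(k+1)}(y)\eta+a_2N^{(k+2)}(y)\,w_z(x_z+\tilde x_z)\big]+2a_2kb^{k-1}b'N^{(k+1)}(y)\,w_z=0.$$

Suppose that $w_z(z_0,\cdot)\ne0$ on an interval, and set

$$\nu=\frac{b\eta}{2a_2b'w_z},\qquad \tau=\frac{b(x_z+\tilde x_z)}{2b'}.$$

Then $(k+\nu)N^{(k+1)}(y)+\tau N^{(k+2)}(y)=0$ for all $k\ge1$. Comparing Taylor coefficients at $s=y$ gives

$$(s-y+\tau)N'''(s)+(1+\nu)N''(s)=0\qquad(s\in I).$$

Thus $N'''/N''=-(1+\nu)/(s-s_*)$, where $s_*=y-\tau$. The left side determines $\nu$, so $\nu$ is independent of time. Also $\nu\ne0$, since otherwise $N''=C/(s-s_*)$, which violates Assumption 1.

Therefore $w_z(z_0,\cdot)$ is a constant multiple of $\eta$, and is $C^2$. By (15),

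$$0=D_1\partial_tw_z=\partial_zE_1=bN''(y)w_z\quad\text{at }z_0.$$

This contradicts (14).

*Step 2: zero Cauchy data force $g=0$ on the next cell.* Suppose that $w=w_z=0$ on $\{z_1\}\times J$ and $b(z_1)>0$. Consider the cell to the right; the left side is symmetric. Translate $z_1$ to $0$. Multiply $w$ and $g$ by $e^{a_1z/(2a_2)}$, keeping their names, and replace them by zero for $z<0$. Across $z=0$ we then have

$$Pw=qw+g.\tag{16}$$

For $z\ge0$, the coefficient $q$ is a constant plus $\int_0^1N'((1-\xi)x+\xi\tilde x)\,d\xi$. Set $q=0$ for $z<0$. By Lemma 1, for $z\ge0$,

$$q_t=q_0+q_1u,\qquad q_1(0,t)=b(0)N''(x(0,t)),$$

with $q_0,q_1$ continuous.

If $g$ is not zero on the cell, analyticity gives $g=z_+^m\gamma(z,t)$ for some $m\ge0$, where $z_+^m=z^m\mathbf 1_{z>0}$. Here $\gamma,\gamma_t,\gamma_{tt}$ are continuous and $\gamma(0,\cdot)\not\equiv0$. By (14) and the density of the jumps, $u$ jumps at some time where $q_1(0,\cdot)\gamma(0,\cdot)\ne0$. Translate that time to $0$.

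Differentiating (16) gives

$$
\begin{aligned}
Pw_t&=qw_t+q_tw+g_t,\\
Pw_{tt}&=qw_{tt}+q_tw_t+g_{tt}+\partial_t(q_tw).
\end{aligned}\tag{17}
$$

The first right side is locally bounded, so $w_{tt}\in L^2_{\rm loc}$. Three successive applications of Lemma 4 show that $|w|_\varrho$, $|w_t|_\varrho$ and $|w_{tt}|_\varrho$ are $O(\varrho^{m+2})$. Along a sequence $\varrho\to0$, there are therefore weak limits in $L^2(Q_1)$,

$$\varrho^{-m-2}w(\varrho z,\varrho^2t)\rightharpoonup Y,\qquad \varrho^{-m-2}w_{tt}(\varrho z,\varrho^2t)\rightharpoonup Z.$$

Both vanish for $z<0$. Put

$$e(z)=-\frac{z_+^{m+2}}{a_2(m+1)(m+2)},\qquad\text{so that }Pe=z_+^m.$$

The limit of (16) is $PY=\gamma(0,0)z_+^m$. By (13), $Y=\gamma(0,0)e$.

On $z>0$ and $\pm t>0$, the rescaled coefficient $q_t$ converges in $L^\infty$ to $q_0(0,0)+q_1(0,0)u(0\pm)$. The limit of the second equation in (17) is thus

$$P\big(Z-\gamma_{tt}(0,0)e\big)=q_1(0,0)\gamma(0,0)\big(u(0+)-u(0-)\big)\,e(z)\,\delta(t).$$

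By (13), the $L^2$ function $Z-\gamma_{tt}(0,0)e$ vanishes for $t>0$ and for $t<0$. The left side is therefore zero, while the right side is not. Hence $g=0$ on the cell.

*Step 3: continuation.* Now $Pw=qw$ up to the next break point, and $w=0$ for $z<0$. We use the following form of unique continuation [15, Theorem 1.1]. If $q$ is bounded, a solution in $L^2_{\rm loc}(J;H^2_{\rm loc})$ on a rectangle that vanishes on a strip $\omega\times J$, with $\omega$ open and nonempty, vanishes on the whole rectangle.

Thus $w=0$ on the cell, and its Cauchy data vanish at the next break point. Repeating Steps 2 and 3 finitely many times on each side of $z_0$ gives $w=0$ on $\Omega\times J$. ∎

## V. Application to a catalytic rod

Adding the Arrhenius heat of reaction to the rod of [1] gives the standard catalytic rod [16]:

$$x_t=x_{zz}+\beta_T\big(e^{-\gamma/(1+x)}-e^{-\gamma}\big)+\beta_U\Big(\sqrt{\tfrac2\pi}\,\sin z\;u-x\Big)+f,$$

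with $x(0,t)=x(\pi,t)=0$, positive constants $\beta_T,\beta_U,\gamma$, and $I=(-1,\infty)$.

This reaction is nondegenerate. As $s\to\infty$,

$$N''(s)\sim-2\beta_T\gamma s^{-3},\qquad W_N(s)\sim144\beta_T^2\gamma^2s^{-10}.$$

So $W_N$ is not constant. An identity (8) would extend to all large $s$, forcing $\lambda=1$ and then $\mu=0$.

Take $u=1+\varepsilon_0\chi$ with any $\varepsilon_0>0$. Each of the following measurements determines the state and the source.

1. **The two slow modes.** Let $\mathbf c=(\sin z,\sin2z)^T$. The functions $c_j\sin^kz$ span $\sin z$ times the trigonometric polynomials, so Assumption 3 holds. By Theorem 1, these two modal coordinates determine all modes of every source that is piecewise $C^1$ in time.

2. **One distributed sensor.** Let $c=\exp(z-1/\sin z)$. Commuting $\mathcal A^*$ with $\sin z$ shows that $\mathcal W$ contains $c\sin^kz$ and $c'\cos z\sin^kz$ for all $k$. If $h$ is orthogonal to these functions, then for almost every $z$, with $\bar z=\pi-z$,
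$$c(z)h(z)+c(\bar z)h(\bar z)=0,\qquad c'(z)h(z)-c'(\bar z)h(\bar z)=0.$$
The determinant is $-2c(z)c(\bar z)\ne0$, so $h=0$. Theorem 3 applies to sources that are piecewise smooth in time.

3. **One thermocouple at $z_0=3\pi/4$.** Theorem 4(b) applies to piecewise analytic sources with no break point at $z_0$. These include all finite eigenfunction expansions with piecewise $C^2$ coefficients, whatever their length. They also include the abrupt, incipient and Heaviside test sources of [1].

For $\beta_T=0$ all three conclusions fail. Choose a nonzero combination $h$ of eigenfunctions that the sensors annihilate, and a nonzero $\eta\in C_c^\infty(0,T)$. The source $(\partial_t-\mathcal A)(\eta h)$ then contributes no output.

## VI. Conclusion

A known analytic nonlinearity and a dithered distributed actuator allow one sensor to generate infinitely many virtual outputs. Under the stated conditions, these determine the state and a general S-T source from a single record. For a rod with Robin ends and a positive, strictly monotone actuator profile, nonlinearity, dither and full sensor support are together necessary and sufficient. For piecewise analytic sources on a rod, one thermocouple can replace the distributed sensor. Stability rates, efficient numerical implementation and actuators with small support remain open.

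## Appendix: Proof of Lemma 1

The operator $\mathcal A$ generates an analytic semigroup $S(t)$ on $L^p$. Let $X^\vartheta=D((\omega-\mathcal A)^\vartheta)$ for large $\omega$ and $0<\vartheta<1$. For $2\vartheta\notin\{1/p,1+1/p\}$, this space consists of the functions in $H^{2\vartheta,p}$ that satisfy the boundary conditions of order less than $2\vartheta-1/p$ [17]. Hence $X^{1/2}=X$, and $b_i\in X^{1/2+\epsilon}$ for $0<\epsilon<1/(2p)$. It follows that

$$\|\mathcal AS(t)b_i\|_X\le Ct^{\epsilon-1},\qquad 0<t\le T.$$

Put $\zeta(t)=\int_0^tS(t-\tau)\mathbf b^T\mathbf u(\tau)\,d\tau$. Then $\mathcal A\zeta$ is the convolution of an integrable $X$-valued kernel with a bounded function, so it belongs to $C([0,T];X)$. Also $\zeta_t=\mathcal A\zeta+\mathbf b^T\mathbf u$, so $\zeta$ is Lipschitz into $X$.

The difference $v=x-\zeta$ solves

$$v_t=\mathcal Av+F(t,v),\qquad F(t,v)=N(v+\zeta(t))+f(t).$$

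The map $F$ is locally Lipschitz from an open subset of $J\times X^{1/2}$ into $L^p$. For such an equation, a continuous mild solution is classical, and $v_t$ is locally Hölder continuous into $X^\vartheta$ for every $\vartheta<1$ [18, Lemma 3.3.2 and Theorem 3.5.2]. Therefore

$$r=v_t+\mathcal A\zeta\in C(J;X),\qquad x_t=r+\mathbf b^T\mathbf u.$$

Finally, $\mathcal Ax=r-N(x)-f$ is continuous into $L^p$. Elliptic regularity gives $x\in C(J;W^{2,p})$. ∎
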